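\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\fN}{\mathfrak{N}}

\begin{document}
\title{Branching paths give faster rates for simulation based optimization in optimal stopping problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider algorithms that solve a discrete time optimal stopping problem by searching a class of stopping regions with the help of $M$ simulated paths. Under a margin condition with exponent $\alpha$ and an entropy condition with exponent $\rho$, Belomestny obtained the rate $M^{-(1+\alpha)/(2+\alpha(1+\rho))}$, which for $\rho<1$ is the best possible with independent paths. We show that if paths may branch off from one another, then the same assumptions and the same simulation budget give the rate
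$M^{-\min\{1/(1+\rho),\,(1+\alpha)/(2+\alpha\rho)\}}$, with a logarithmic factor only when $\alpha+\rho=1$. This is polynomially faster for all $\alpha>0$ and $\rho<1$. For parametric classes with $\alpha=1$ the exponent rises from nearly $2/3$ to nearly $1$. The algorithm needs neither exponent as an input, and the bound holds for all $\rho>0$ with no additional factor in the number of exercise dates. A matching lower bound, up to the logarithm just mentioned, holds for all adaptive simulation schemes and any number of dates.
\end{abstract}

\section{Introduction}

In an optimal stopping problem one watches a random process and must decide when to collect a reward that depends on its state. The valuation of Bermudan options is a standard instance, and once the state has more than a few components it is usually done by Monte Carlo. Regression methods, such as that of \citet{LS}, estimate continuation values and read off a stopping rule from them. Optimization methods, used by \citet{A} and \citet{G}, fix a class of stopping regions and search it for a region with large simulated reward. They require no regularity of the continuation values. This paper determines how much simulation such a search needs.

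The basic result is due to \citet{B}. He studied the region that maximizes the average reward over $M$ independent trajectories. Suppose that the class has bracketing entropy of order $\delta^{-\rho}$ with $\rho\le1$, that it approximates the optimal region well, and that reward and continuation value are within $\delta$ of each other with probability $O(\delta^\alpha)$. His Theorem~3.1 then bounds the loss in value by a multiple of
\begin{equation}\label{old}
M^{-\frac{1+\alpha}{2+\alpha(1+\rho)}},
\end{equation}
and his Proposition~3.4 gives a lower bound of this order. The exponent is the one found by \citet{MT} in classification. \citet{BBHPS} later obtained a bound of the same form for randomized stopping rules. We are not aware of a faster rate under these assumptions.

The lower bound concerns independent trajectories. A program that simulates a Markov chain step by step can also be restarted from a state it has already produced, and the resulting branch takes no more steps than a new trajectory. We prove that with $M$ paths in total, each branch counted as a full path, the rate \eqref{old} can be replaced by
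\begin{equation}\label{new}
M^{-\min\left\{\frac1{1+\rho},\ \frac{1+\alpha}{2+\alpha\rho}\right\}},
\end{equation}
and that no use of the simulator gives a better exponent.

The reason for the gain is as follows. Two nearly optimal rules mostly part company at states where stopping and continuing are almost equally good. Such states contribute little to the difference of the two values but much to the variance of its estimate. They are also rare, so one can afford many branches at each of them. The difficulty is to find them. Testing every date of every trajectory by inner simulation would multiply the cost by the number of dates. Our algorithm never estimates a continuation value. It keeps exponential weights on pairs of candidate regions, favouring the pairs whose comparison has been noisy so far, and branches where the weighted pairs disagree. Up to a constant factor, this does as well as a branching rule that knows the continuation values (Lemma~\ref{COMP}).

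Several ingredients come from earlier work. \citet{DS} proposed branching at the earlier of two stopping times in order to estimate the difference of their values, and optimized a constant number of branches for one given pair. Our estimator extends theirs to many pairs at once, with state dependent numbers of branches. \citet{GL} proposed concentrating simulations near the stopping boundary within regression methods. Inner sample sizes that grow near a threshold appear in \citet{BDM}, and telescoping sums with a separate sample for each level are the idea of multilevel Monte Carlo \citep{Gi}.

There is also a close link with active learning. \citet{CN} found the second exponent in \eqref{new} for smooth classification boundaries under a pointwise noise condition. \citet{HY} used repeated queries to improve on passive learning for all VC classes under the margin condition, given an unlimited supply of free unlabelled points. Successive elimination of candidates is standard in that field \citep[see][]{Ko}, and sampling designs that control the variances of comparisons between candidates are used by \citet{HAHLS} and \citet{CXFJJ}. These papers treat a single decision. Here the reward for continuing depends on all later decisions, and every simulated state is charged to the budget.

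\section{Main setup}\label{MS}

Let $X=(X_k)_{0\le k\le K}$, $K\ge2$, be a Markov chain, not necessarily homogeneous, on a Borel set $E\subseteq\mathbb R^d$. It starts from a fixed point and has natural filtration $(\cF_k)$. The rewards $G_1,\dots,G_K$ are bounded and measurable. After an affine change of scale we may assume that $0\le G_k\le1$. The value functions and continuation values are given by $V_K^*=G_K$ and
\[
Q_k(y)=\E[V^*_{k+1}(X_{k+1})\mid X_k=y],\qquad V_k^*=\max\{G_k,Q_k\},\qquad 1\le k<K.
\]
The process $V_k^*(X_k)$ is a supermartingale, and $V^*:=\E V_1^*(X_1)$ is the supremum of $\E G_\tau(X_\tau)$ over stopping times $1\le\tau\le K$. Unless stated otherwise, sums over $k$ run from $1$ to $K-1$.

A \emph{stopping region} is a sequence $S=(S_1,\dots,S_K)$ of Borel sets with $S_K=E$. We write
\begin{gather*}
\tau(S)=\min\{k\ge1:X_k\in S_k\},\qquad g_S(X)=G_{\tau(S)}(X_{\tau(S)}),\\
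V(S)=\E g_S(X),\qquad \Delta(S)=V^*-V(S),\qquad d_\tau(S,S')=\P(\tau(S)\ne\tau(S')).
\end{gather*}
Note that $|V(S)-V(S')|\le d_\tau(S,S')$. Fix a nonempty class $\fS$ of stopping regions, which need not be a product over the dates, and put
\[
\bar V=\sup_{S\in\fS}V(S),\qquad \bar\Delta=V^*-\bar V.
\]
Choices from $\fS$ are assumed to be made measurably, which is always possible if $\fS$ is countable.

We simulate two kinds of \emph{paths}. A \emph{trunk} is a new independent copy of $X$. A \emph{branch at date $k$} agrees with a given trunk up to date $k$ and continues from there with fresh randomness. Thus $M$ paths require at most $MK$ simulated transitions, the number needed for $M$ independent trajectories.

\paragraph{Comparing pairs of regions}
For an ordered pair $\ell=(S,S')$ let $g_\ell=g_S-g_{S'}$, $\theta_\ell=V(S)-V(S')$ and
\[
I_{\ell,k}=\one\{\tau(S)\wedge\tau(S')=k,\ \tau(S)\ne\tau(S')\},\qquad 1\le k<K.
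\]
The indicator $I_{\ell,k}$ is a function of $X_1,\dots,X_k$. At most one of these indicators is nonzero, and $g_\ell=0$ if all of them vanish.

The routine $\textsc{Compare}(\cL,n,\zeta,u)$ takes a finite nonempty set $\cL$ of pairs, a number $n$ of trunks (the \emph{size} of the call), an accuracy $\zeta>0$ and a confidence parameter $u\ge1$. Put
\begin{equation}\label{Hmu}
H=\log|\cL|+u,\qquad \mu=\frac{n\zeta^2}{64H}.
\end{equation}
If $n\zeta<8H$, the routine rejects at once. Otherwise it does the following for $m=1,\dots,n$.
\begin{enumerate}
\item Form the probability weights $p_{m,\ell}\propto\exp\big(\sum_{i<m}Y_{i,\ell}^2\big)$ on $\cL$.
\item Simulate a trunk. For each $1\le k<K$, evaluate $f_k=\sum_\ell p_{m,\ell}I_{\ell,k}$ on it, and let $w_k$ be the smallest integer $w\ge1$ that minimizes
\begin{equation}\label{price}
f_k/w+\mu(w-1).
\end{equation}
\item For each $k$, attach $w_k-1$ branches $X^{k,2},\dots,X^{k,w_k}$ at date $k$, and let $X^{k,1}$ be the trunk itself. Set
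\[
Y_{m,\ell}=\sum_k\frac{I_{\ell,k}}{w_k}\sum_{i=1}^{w_k}g_\ell(X^{k,i}),\qquad \ell\in\cL.
\]
\end{enumerate}
The routine stops and rejects if the total number of branches is about to exceed $6n$. It also rejects if $\max_\ell\sum_{m\le n}Y_{m,\ell}^2>13n\mu$. Otherwise it accepts and returns $\hat\theta_\ell=n^{-1}\sum_mY_{m,\ell}$ for $\ell\in\cL$. A call uses at most $7n$ paths.

\paragraph{The optimization algorithm}
Let $M\ge2$. First simulate $n_0=\lfloor M/2\rfloor$ pilot trunks, and let $\hat d_\tau(S,S')$ be the fraction of them on which $\tau(S)\ne\tau(S')$. Start with the candidate set $\fV=\fS$ and the target $\eps=1/4$. For $B=1,2,4,\dots$, as long as $B\le M/28$, carry out the following \emph{round $B$}.
\begin{enumerate}
\item Write $\eps=2^{-J}$. For $0\le j\le J$, choose a maximal set $\fN_j\subseteq\fV$ whose elements are at mutual $\hat d_\tau$-distance greater than $2^{-j}$, and a map $\pi_j:\fV\to\fN_j$ with $\hat d_\tau(S,\pi_jS)\le2^{-j}$. These sets are finite, and $\fN_0$ has a single element $S^0$. For $j\ge1$ put $\cL_j=\{(S,\pi_{j-1}S):S\in\fN_j\}$.
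\item For each level $j=1,\dots,J$, call
\[
\textsc{Compare}(\cL_j,\ n,\ \eps n/B,\ M/B+j)
\]
with fresh simulations, starting from $n=\max\{1,2^{-j-3}B\}$ and doubling $n$ until a call accepts. If the next call would bring the total size of all calls in this round above $B$, abandon the round and leave $\fV$ and $\eps$ unchanged.
\item If every level has an accepted call, the round is \emph{completed}. For $S\in\fV$ put $S^J=\pi_JS$, $S^{j-1}=\pi_{j-1}S^j$ and
\[
\hat V(S)=\sum_{j=1}^J\hat\theta_{(S^j,S^{j-1})},
\]
where the $j$th term comes from the accepted call at level $j$. Keep in $\fV$ only the regions with $\hat V(S)\ge\max_{\fV}\hat V-9\eps$, and then replace $\eps$ by $\eps/4$.
\end{enumerate}
The output $\hat S_M$ is any element of the final set $\fV$, and $V_M:=V(\hat S_M)$. The number of paths used is at most $n_0+7\sum B\le M$. The only inputs are the simulator, the rewards, the class $\fS$ and the budget $M$. The output is an ordinary stopping region, so applying it involves no further simulation.

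\section{Main results}

\paragraph{Definition}
A \emph{$\delta$-bracket} is the set of all regions $S$ with $S_k^-\subseteq S_k\subseteq S_k^+$ for $1\le k<K$, where $S_k^\pm$ are Borel sets such that $\sum_k\P(X_k\in S_k^+\setminus S_k^-)\le\delta$. Let $\cH(\delta)$ be the logarithm of the least number of $\delta$-brackets that cover $\fS$. This is the entropy used in \citet{B}.

\paragraph{Assumptions}
There are $A\ge1$ and $\rho>0$ such that
\begin{equation}\label{ENT}
\cH(\delta)\le A\delta^{-\rho},\qquad 0<\delta<1.
\end{equation}
There are $\kappa\ge1$, $\alpha>0$ and Borel sets $O_k$, containing $S_k\triangle S_k'$ for all $S,S'\in\fS$, such that
\begin{equation}\label{MAR}
\sum_k\P\big(X_k\in O_k,\ \kappa|G_k(X_k)-Q_k(X_k)|<t\big)\le t^\alpha,\qquad 0<t\le1.
\end{equation}
The choice $O_k=E$ is allowed. Put
\[
\chi=\max\Big\{1+\rho,\ \frac{2+\alpha\rho}{1+\alpha}\Big\},\qquad
\Lambda=\begin{cases}1,&\alpha+\rho\ne1,\\(\log_2M)^3,&\alpha+\rho=1.\end{cases}
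\]
We have $\chi=1+\rho$ exactly when $\alpha+\rho\ge1$.

\begin{thm}\label{UP}
Assume \eqref{ENT} and \eqref{MAR}. There is a constant $C$, depending only on $\alpha$ and $\rho$, such that for all $M\ge2$ and $U\ge1$, with probability at least $1-\exp(-\sqrt U)$,
\begin{equation}\label{UB}
V^*-V_M\le2\bar\Delta+C\Big(\frac{A\kappa\Lambda U}{M}\Big)^{1/\chi}.
\end{equation}
If $\rho<1$, then also, with probability at least $1-\exp(-\sqrt U)$,
\begin{equation}\label{OR}
\bar V-V_M\le C\big(z^{1/\chi}+\bar\Delta^{1-\chi/2}z^{1/2}\big),\qquad z=\frac{A\kappa^{2-\chi}\Lambda U}{M}.
\end{equation}
\end{thm}

\begin{rem}
The hypotheses of \citet[Theorem~3.1]{B} are bounded rewards, \eqref{ENT} with $\rho\le1$, the bound $\bar\Delta\le DM^{-1/(1+\rho)}$, and
$\P(|G_k(X_k)-Q_k(X_k)|<\delta)\le A_{0,k}\delta^\alpha$ for $\delta<\delta_0$. The last one implies \eqref{MAR} with $O_k=E$ and $\kappa=\max\{1,2/\delta_0,(\sum_kA_{0,k})^{1/\alpha}\}$. Since $\chi\ge1+\rho$, these hypotheses give
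\[
\P\big(V^*-V_M>C'(\Lambda U/M)^{1/\chi}\big)\le\exp(-\sqrt U)
\]
with $C'=2D+C(A\kappa)^{1/\chi}$. The conclusion in \citet{B} has this form with $\Lambda=1$ and with $\chi_0=(2+\alpha(1+\rho))/(1+\alpha)$ in place of $\chi$. The difference
\[
\chi_0-\chi=\frac{\min\{\alpha,1-\rho\}}{1+\alpha}
\]
is positive whenever $\rho<1$.
\end{rem}

\begin{rem}
The number of dates enters \eqref{UB} and \eqref{OR} only through $A$ and $\kappa$. These constants are defined by sums over the dates, so in a given model they may grow with $K$.
\end{rem}

\begin{rem}
Inequality \eqref{OR} needs no assumption on $\bar\Delta$, and its second term cannot be dropped. Take $K=2$, $G_1=1$ and $G_2=0$. Let $X_1$ take two values with probabilities $(1\pm h)/2$, and let $\fS$ consist of the two regions that stop at exactly one of them. Then \eqref{ENT} and \eqref{MAR} hold with $A=\kappa=1$ for all exponents. If $h$ is a small multiple of $M^{-1/2}$, every method picks the worse region with probability bounded away from zero for one of the two signs, and then loses $h$. In particular, the bound relative to $\bar V$ in \citet[Remark~3.2]{B} cannot hold uniformly in the law of the chain.
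\end{rem}

The next result shows that $1/\chi$ is the right exponent for every number of dates. It applies even to methods that may start the simulator at arbitrary states and pay only for single transitions. Part (ii) is the known bound for independent paths \citep{MT,B}. We include it so that both sampling schemes are compared on the same problems.

\begin{prop}\label{LB}
For all $\alpha,\rho>0$ there is $c>0$ with the following property. For every $K\ge2$ there are rewards $G_k:\mathbb R\to[0,1]$ and a class $\fS$ such that the statements below hold for all $M\ge1$. Here $\mathcal P$ is the set of chains for which $\bar\Delta=0$ and \eqref{ENT}, \eqref{MAR} hold with $A=1$, $\kappa=12$, $O_k=\mathbb R$.
\begin{enumerate}
\item[(i)] Let a randomized algorithm draw at most $MK$ one-step transitions, from dates and states chosen adaptively, and return a stopping rule $\hat\tau$. Let $V(\hat\tau)$ be the expected reward of this rule on a new trajectory. Then
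\[
\sup_{\mathcal P}\E[V^*-V(\hat\tau)]\ge cM^{-1/\chi}.
\]
\item[(ii)] If the algorithm observes only $M$ independent trajectories, then the left-hand side is at least $cM^{-1/\chi_0}$.
\end{enumerate}
\end{prop}

\paragraph{Discussion}
When $\alpha+\rho>1$ the rate is $M^{-1/(1+\rho)}$, which is the limit of \eqref{old} as $\alpha\to\infty$. In this range, branching removes the whole effect of near ties on the exponent. The range includes $\alpha=1$ with any $\rho>0$.

In practice $V_M$ is estimated from $N$ further trajectories, with an error of order $N^{-1/2}$. If $\bar\Delta=0$ and $\alpha+\rho\neq1$, the two errors balance at $M\asymp N^{\chi/2}$. A class with $\cH(\delta)=O(\log(2/\delta))$, as is usual for parametric families, satisfies \eqref{ENT} for every $\rho>0$. For such a class and $\alpha=1$ it is enough to take $M=N^{1/2+o(1)}$, compared with the choice $M\asymp N^{3/4}$ in \citet{B}.

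The results measure simulation cost only. The routine \textsc{Compare} keeps one weight per pair, so its arithmetic cost can be exponential in the entropy at the target accuracy. The numerical constants were chosen for ease of proof. We do not know the correct power of the logarithm when $\alpha+\rho=1$.

\section{Applications}

We check all the assumptions for a Bermudan basket put. Let $X_k\in E=(0,\infty)^d$ be the prices of $d$ assets at dates $0<t_1<\dots<t_K$ in a Black--Scholes model with nonsingular covariance, interest rate $r>0$ and no dividends. For a vector $a$ with positive entries let
\[
G_k(y)=e^{-rt_k}(1-\langle a,y\rangle)^+,\qquad O_k=O=\{y\in E:\langle a,y\rangle\le1\}.
\]
Let $\fS$ consist of the regions for which $S_1,\dots,S_{K-1}$ are convex Borel subsets of $O$. Define
\[
F_k(y)=\sup_{\tau>k}\E\big[e^{-r(t_\tau-t_k)}\max\{1,\langle a,X_\tau\rangle\}\mid X_k=y\big].
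\]
Prices are linear in their initial values, so $F_k$ is convex on $[0,\infty)^d$. Also $F_k(0)=1-b$ with $b=1-e^{-r(t_{k+1}-t_k)}>0$. Discounted prices are martingales, so $e^{rt_k}(Q_k-G_k)=F_k-1$ on $O$. Outside $O$ we have $G_k=0<Q_k$. The optimal stopping sets are therefore the convex sets $O\cap\{F_k\le1\}$, and $\bar\Delta=0$.

By convexity, $\lambda\mapsto(F_k(\lambda y)-F_k(0))/\lambda$ is nondecreasing. If $t\le b/2$ and $\lambda_1<\lambda_2$ both satisfy $|F_k(\lambda y)-1|<t$, it follows that
\[
\log\lambda_2-\log\lambda_1\le\log\frac{b+t}{b-t}\le\frac{3t}b.
\]
Given the ray on which $X_k$ lies, the logarithm of its first coordinate is Gaussian with a fixed positive variance. Hence $\P(|F_k(X_k)-1|<t)=O(t)$, and \eqref{MAR} holds with $\alpha=1$.

For $d\ge2$, the convex subsets of a bounded set have bracketing entropy $O(\delta^{-(d-1)/2})$ under any law with bounded density \citep[Section~8.4]{D}. Using brackets of size $\delta/K$ at each date gives \eqref{ENT} with $\rho=(d-1)/2$. For $d=1$ any $\rho>0$ will do. Theorem~\ref{UP} yields the following rates for $V^*-V_M$.
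\[
\begin{array}{l|cccc}
 & d=1 & d=2 & d=3 & d\ge4\\ \hline
\text{rate \eqref{old}} & M^{-2/3+o(1)} & M^{-4/7} & M^{-1/2} & \text{not covered}\\
\text{Theorem~\ref{UP}} & M^{-1+o(1)} & M^{-2/3} & M^{-1/2} & M^{-2/(d+1)}
\end{array}
\]

\section{Proof of main results}

\subsection{Proof of Theorem~\ref{UP}}

The proof uses Lemmas~\ref{PILOT}, \ref{COMP} and \ref{DESIGN} from the next section. All constants depend only on $\alpha$ and $\rho$, and $C$ may change from line to line.

\paragraph{Step 1. Parameters.}
To prove \eqref{UB}, put
\[
z=A\kappa\Lambda U/M,\qquad \eps_0=C_1z^{1/\chi}+\bar\Delta/68.
\]
To prove \eqref{OR}, take $z$ as defined there and $\eps_0=C_1(z^{1/\chi}+\bar\Delta^{1-\chi/2}z^{1/2})$. The large constant $C_1$ is chosen below. In both cases it suffices to show that
\begin{equation}\label{goal}
\P(\bar V-V_M>68\eps_0)\le\exp(-\sqrt U).
\end{equation}
We may assume that $\eps_0\le1/4$, since $\bar V-V_M\le1$. For large $C_1$ this forces $z<1/28$. As $1<\chi<2$ when $\rho<1$, we have $z\ge AU/M$ in both cases. In particular $M>28\sqrt U$.

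Let $B_*\geq1$ be the largest power of two not exceeding $M/(28\sqrt U)$, and put
\[
u_*=M/B_*\in[28\sqrt U,56\sqrt U),\qquad \eta=(2A/n_0)^{1/(1+\rho)}+2u_*/n_0.
\]
Since $\chi\ge1+\rho$ and $z\le1$, we have $\eta\le Cz^{1/\chi}$. So, for large $C_1$,
\begin{equation}\label{eta}
1/M\le28\eta\le\eps_0.
\end{equation}
By \eqref{ENT}, $\cH(\eta)+u_*\le n_0\eta$.

\paragraph{Step 2. The good event.}
Let $\mathcal A$ be the event that the pilot trunks satisfy \eqref{dist}, and that assertions (a) and (b) of Lemma~\ref{COMP} hold for every call made in a round $B\le B_*$. In one round there are at most $j+4$ possible call sizes at level $j$, and each is used at most once. We apply Lemma~\ref{PILOT}, and then Lemma~\ref{COMP} conditionally on all simulations preceding the call. This gives
\[
\P(\mathcal A^c)\le2e^{-u_*}+\sum_{i\ge0}\sum_{j\ge1}3(j+4)e^{-2^iu_*-j}\le22e^{-u_*}\le e^{-\sqrt U}.
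\]
From now on we work on $\mathcal A$. Call a round \emph{early} if $B\le B_*$ and its target satisfies $\eps\ge\eps_0$. The early rounds form an initial segment of all rounds.

\paragraph{Step 3. Completed early rounds are accurate.}
We claim that after a completed early round with target $\eps$,
\begin{equation}\label{inv}
\sup_{S\in\fV}V(S)=\bar V\qquad\text{and}\qquad\inf_{S\in\fV}V(S)\ge\bar V-17\eps.
\end{equation}
By induction we may suppose that the first equality holds before the round. The sizes of the accepted calls add up to at most $B$, so their accuracies $\eps n/B$ add up to at most $\eps$. By \eqref{dist} and \eqref{eta}, $|V(S)-V(S^J)|\le2\eps+22\eta\le3\eps$. Hence
\[
|\hat V(S)-V(S)+V(S^0)|\le4\eps,\qquad S\in\fV.
\]
It follows that $\max_\fV\hat V$ is within $4\eps$ of $\bar V-V(S^0)$. So every candidate with $V(S)\ge\bar V-\eps$ is kept, and every candidate that is kept has $V(S)\ge\bar V-17\eps$. This proves \eqref{inv}.

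In particular, at the start of any early round with target $\eps$,
\begin{equation}\label{rad}
\Delta(S)\le\bar\Delta+68\eps,\qquad S\in\fV.
\end{equation}
For the initial target $1/4$ this is trivial.

\paragraph{Step 4. A condition for completion.}
We show that, for a suitable constant $C_0\ge1$, an early round with target $\eps$ is completed whenever
\begin{equation}\label{Psi}
\frac{B^2}M\ge\Psi(\eps):=
\begin{cases}
C_0A\Lambda\,[\kappa(\bar\Delta+\eps)]^{2-\chi}\,\eps^{-2},&\rho<1,\\
C_0A\,\kappa(\bar\Delta+\eps)\,\eps^{-2-\rho},&\rho\ge1.
\end{cases}
\end{equation}

Let $1\le j\le J$, so that $2^{-j}\ge28\eta$. By \eqref{dist}, distinct elements of $\fN_j$ are at $d_\tau$-distance greater than $(2^{-j}-14\eta)/2\ge2^{-j-2}$. They cannot lie in a common $2^{-j-2}$-bracket. The value $H_j$ of $H$ in the calls at level $j$ therefore satisfies
\begin{equation}\label{Hj}
H_j\le\cH(2^{-j-2})+M/B+j\le CA\,2^{j\rho}M/B.
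\end{equation}

Put $\beta=\alpha$ if $\alpha+\rho\le1$. Otherwise fix $\beta\in(0,1)$ with $\beta\le\alpha$ and $\beta+\rho>1$. Let
\[
\nu=\frac\alpha{1+\alpha},\qquad s=\min\{1,\kappa(\bar\Delta+68\eps)\},\qquad\delta_j=\min\{2^{-j},s^\nu\}.
\]
A pair in $\cL_j$ has $d_\tau\le4\cdot2^{-j}+22\eta\le5\cdot2^{-j}$ by \eqref{dist}. It also has $d_\tau\le3s^\nu$ by \eqref{rad} and Lemma~\ref{DESIGN}(a). Lemma~\ref{DESIGN}(b), with $\delta=\min\{1,5\delta_j\}$, shows that
\[
v_j=\frac{25}{1-\beta}\min\{\delta_j,\ s^\beta\delta_j^{1-\beta}\}
\]
is an attainable variance for $\cL_j$. Since $s,\delta_j\ge\eps$, we have $v_j\ge\eps\ge\zeta$ in every call. By Lemma~\ref{COMP}(b), a call at level $j$ accepts if $n^3\eps^2/B^2\ge64H_jv_j$, that is, if
\[
n\ge n_j^*:=4\,(H_jv_jB^2/\eps^2)^{1/3}.
\]
Note that $n_j^*\ge1$. No call of size greater than $\max\{2^{-j-3}B,2n_j^*\}$ is requested at level $j$. The total size of the requested calls is thus at most $B/4+4\sum_jn_j^*$, and the round is completed if $\sum_jn_j^*\le B/8$. By \eqref{Hj}, it suffices for this that
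\begin{equation}\label{suff}
\frac{B^2}M\ge CA\eps^{-2}\Sigma^3,\qquad\Sigma=\sum_{j=1}^J\psi(2^{-j})^{1/3},
\end{equation}
where $\psi$ is the continuous function
\[
\psi(t)=\begin{cases}
t^{1-\rho},&0<t\le s,\\
s^\beta t^{1-\beta-\rho},&s<t\le s^\nu,\\
s^{\beta+\nu(1-\beta)}t^{-\rho},&t>s^\nu.
\end{cases}
\]
On each of the three ranges the terms of $\Sigma$ form a geometric sequence. There are four cases.
\begin{itemize}
\item If $\rho<1<\alpha+\rho$, then $\psi$ increases up to $t=s$ and decreases afterwards, with nonzero exponents. So $\Sigma^3\le C\psi(s)=Cs^{1-\rho}=Cs^{2-\chi}$.
\item If $\alpha+\rho<1$, the same is true with the maximum at $t=s^\nu$. So $\Sigma^3\le Cs^{\alpha+\nu(1-\alpha-\rho)}=Cs^{\nu(2-\rho)}=Cs^{2-\chi}$.
\item If $\alpha+\rho=1$, then $\max\psi=s^{2-\chi}$, and $J\le\log_2M$ by \eqref{eta}. So $\Sigma^3\le\Lambda s^{2-\chi}$.
\item If $\rho>1$, then $\Sigma^3\le C\eps^{1-\rho}$. If $\rho=1$, then $\Sigma^3\le C(1+\log(s/\eps))^3$. Both bounds are at most $Cs\eps^{-\rho}$, because $s\ge\eps$.
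\end{itemize}
Since $s\le68\kappa(\bar\Delta+\eps)$, condition \eqref{Psi} implies \eqref{suff} for a constant $C_0$ that does not depend on $C_1$.

\paragraph{Step 5. Conclusion.}
For the first choice of $\eps_0$ we have $\bar\Delta+\eps_0\le69\eps_0$, whence $\Psi(\eps_0)\le CA\kappa\Lambda\eps_0^{-\chi}$. For the second choice,
\[
\Psi(\eps_0)\le C_0A\Lambda\kappa^{2-\chi}\big(\bar\Delta^{2-\chi}\eps_0^{-2}+\eps_0^{-\chi}\big).
\]
In both cases $\Psi(\eps_0)\le C(C_1^{-\chi}+C_1^{-2})M/U$. We take $C_1$ so large that
\[
\Psi(\eps_0)\le\frac M{56^2U}\le\frac{B_*^2}M.
\]
Let $i_*\ge1$ be the integer with $\eps_0\le4^{-i_*}<4\eps_0$, and put $B_i=2^{i-i_*}B_*$ for $1\le i\le i_*$. Both $\Psi(\eps)$ and $\eps\Psi(\eps)$ are nonincreasing, so
\[
B_i^2/M\ge4^{i-i_*}\Psi(4^{-i_*})\ge\Psi(4^{-i})\ge1.
\]
In particular each $B_i$ is the index of a round.

We show by induction that at least $i$ rounds have been completed by the end of round $B_i$. At its start at least $i-1$ have been completed. If the number is exactly $i-1$, then the round is early with target $4^{-i}$, and Step~4 shows that it is completed.

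Thus an early round with target $4^{-i_*}$ is completed. Later rounds can only shrink $\fV$, and never make it empty. By \eqref{inv}, $\bar V-V_M\le17\cdot4^{-i_*}\le68\eps_0$ on $\mathcal A$. This proves \eqref{goal}. \qed

\subsection{Proof of Proposition~\ref{LB}}

We use Assouad's method \citep[see][Chapter~2]{T}. The randomness of the chain is spread over all dates, so that a single transition carries only a fraction of order $1/K$ of the information in a path.

\paragraph{The problems.}
Let $k_0=\lfloor K/2\rfloor$ and $G_{k_0}=\frac34\one_{(1,\infty)}$. Let $G_K(-1)=1$, $G_K(-2)=\frac12$ and $G_K=\frac34$ elsewhere. All other rewards vanish. The class $\fS$ consists of the regions for which $S_{k_0}$ is a finite union of intervals $(i,i+1)$, $i\ge1$, and $S_k=\emptyset$ for $k\ne k_0,K$.

Take an integer $m$ and a number $h\le1/2$ such that
\[
q:=m^{-1/\rho}\le h^\alpha.
\]
Fix \emph{sites} $y_i\in(i,i+1)$ for $1\le i\le m$. For $\omega\in\{-1,1\}^m$ define a chain started at $0$ as follows. At a date $k<k_0$ it jumps from $0$ to each site with probability $q/(mK)$. At a date $k\ge k_0$ it jumps from $y_i$ to $-1$ with probability $(1+\omega_ih)/(2K)$, and to $-2$ with probability $(1-\omega_ih)/(2K)$. In all other cases it stays where it is.

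We have $\P(X_{k_0}=y_i)=\bar q/m$, where $\bar q=1-(1-q/K)^{k_0}\in[q/6,q]$. Moreover
\[
Q_{k_0}(y_i)-G_{k_0}(y_i)=\omega_i\,\frac{ah}4,\qquad a=1-(1-1/K)^{K-k_0}>\frac13.
\]
At all other states visited before date $K$ we have $G_k=0$ and $Q_k\ge\frac12$. It is therefore optimal to stop at date $k_0$ at the sites with $\omega_i=-1$, and otherwise to wait until $K$. So $\bar\Delta=0$.

With $\kappa=12$, the left-hand side of \eqref{MAR} is at most $q\one\{t>h\}\le t^\alpha$. If $\delta\ge q$, one $\delta$-bracket covers $\fS$. If $\delta<q$, then $2^m$ brackets suffice, and $m\log2\le\delta^{-\rho}$. Hence all these chains belong to $\mathcal P$.

\paragraph{Reduction to testing.}
Let $\mathsf P_\omega$ be the joint law of the algorithm's random seed, its queries and their answers. Let $\omega^i$ be $\omega$ with the $i$th sign reversed. Denote by $\mathsf d$ the average, over $\omega$ and $i$, of the total variation distance between $\mathsf P_\omega$ and $\mathsf P_{\omega^i}$.

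Let $\phi_i$ be the probability that the returned rule stops by date $k_0$ on a new trajectory, given $X_{k_0}=y_i$. The law of the chain up to $k_0$ does not depend on $\omega$, so $\phi_i$ is the same function of the algorithm's output for all $\omega$. Since $V^*=\E V^*_{k_0}(X_{k_0})$, conditioning on $\cF_{k_0}$ gives
\[
V^*-V(\hat\tau)\ge\frac{\bar qh}{12m}\sum_{i=1}^m\big(\phi_i\one\{\omega_i=1\}+(1-\phi_i)\one\{\omega_i=-1\}\big).
\]
Averaging over $\omega$ and pairing $\omega$ with $\omega^i$, we obtain
\begin{equation}\label{ass}
\max_\omega\E_\omega[V^*-V(\hat\tau)]\ge\frac{qh}{144}(1-\mathsf d).
\end{equation}
We now give three conditions, each of which ensures $\mathsf d\le1/2$. Each time, $m$ is the smallest integer that satisfies the condition and has $q\le2^{-\alpha}$. The constants in $\asymp$ depend only on $\alpha$ and $\rho$.

\paragraph{The exponent $(1+\alpha)/(2+\alpha\rho)$.}
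Take $h=q^{1/\alpha}$. Let $T_i$ be the number of transitions drawn from $y_i$ at dates $k\ge k_0$. By the chain rule for the Kullback--Leibler divergence,
\begin{equation}\label{KL}
\mathrm{KL}(\mathsf P_\omega,\mathsf P_{\omega^i})=\E_\omega[T_i]\,\frac hK\log\frac{1+h}{1-h}\le\frac{3h^2}K\E_\omega[T_i].
\end{equation}
As $\sum_iT_i\le MK$, the average divergence is at most $3Mh^2/m$. The inequalities of Pinsker and Jensen give $\mathsf d\le1/2$ if $6Mh^2\le m$. Then $q\asymp M^{-\alpha/(2+\alpha\rho)}$ and $qh\asymp M^{-(1+\alpha)/(2+\alpha\rho)}$.

\paragraph{The exponent $1/(1+\rho)$.}
Take $h=1/2$, and draw the sites independently and uniformly from their intervals. For given $i$ and $\omega$ consider a modified run of the algorithm. In it every state in $(i,i+1)$ is absorbing, and the run is interrupted when the simulator is about to jump from $0$ to the $i$th site. This run depends on neither $y_i$ nor $\omega_i$, and it is interrupted with probability at most $MK\cdot q/(mK)$. It makes finitely many queries, so almost surely none is at $y_i$. By Fubini's theorem we can fix the sites so that this holds for all $i$ and $\omega$.

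With common random numbers, the true runs under $\omega$ and $\omega^i$ then both coincide with the modified run unless it is interrupted. Hence $\mathsf d\le Mq/m$, which is at most $1/2$ if $2Mq\le m$. Then $qh\asymp M^{-1/(1+\rho)}$. Together with the previous case and \eqref{ass}, this proves (i).

\paragraph{Independent trajectories.}
Take $h=q^{1/\alpha}$ again. Now $\sum_i\E_\omega T_i\le MKq$, so \eqref{KL} gives $\mathsf d\le1/2$ if $6Mqh^2\le m$. Then $qh\asymp M^{-1/\chi_0}$, which proves (ii). \qed

\section{Auxiliary results}

We use two standard Chernoff bounds. Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted to a filtration, and let $y>0$. If the conditional mean of each $\xi_m$ given the past is at most $p$, then
\begin{equation}\label{ch1}
\P\Big(\sum_m\xi_m\ge2np+y\Big)\le e^{-y}.
\end{equation}
If each conditional mean is at least $p$, then
\begin{equation}\label{ch2}
\P\Big(\sum_m\xi_m\le np/2-y\Big)\le e^{-y}.
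\end{equation}
Both follow from Markov's inequality, since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

\begin{lem}\label{PILOT}
Suppose that $u>0$ and $\cH(\eta)+u\le n_0\eta$. With probability at least $1-2e^{-u}$, for all $S,S'\in\fS$,
\begin{equation}\label{dist}
\hat d_\tau(S,S')\le2d_\tau(S,S')+14\eta,\qquad d_\tau(S,S')\le2\hat d_\tau(S,S')+22\eta.
\end{equation}
\end{lem}

\begin{proof}
Take a minimal cover by $\eta$-brackets and choose $S^{(i)}\in\fS$ in the $i$th bracket. Let $W_i$ be the event that $X_k\in S_k^+\setminus S_k^-$ for some $k$, where $S^\pm$ are the ends of this bracket. Then $\P(W_i)\le\eta$, and outside $W_i$ all regions in the bracket have the same stopping time.

Let $\hat\P$ be the empirical law of the pilot trunks. Apply \eqref{ch1} and \eqref{ch2}, with $y=2n_0\eta$, to the events $W_i$ and $\{\tau(S^{(i)})\ne\tau(S^{(i')})\}$ for $i\ne i'$. There are at most $e^{2\cH(\eta)}$ such events. With probability at least $1-2e^{-u}$, each such event $W$ satisfies
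\[
\hat\P(W)\le2\P(W)+2\eta,\qquad\P(W)\le2\hat\P(W)+4\eta.
\]
In particular $\hat\P(W_i)\le4\eta$. Passing from $S,S'$ to the representatives of their brackets and back, we get
\begin{align*}
\hat d_\tau(S,S')&\le8\eta+2\big(d_\tau(S,S')+2\eta\big)+2\eta,\\
d_\tau(S,S')&\le2\eta+2\big(\hat d_\tau(S,S')+8\eta\big)+4\eta.\qedhere
\end{align*}
\end{proof}

\paragraph{Definition}
Write $\theta_{\ell,k}=\E[g_\ell(X)\mid\cF_k]$. A number $v$ is an \emph{attainable variance} for a set $\cL$ of pairs if there are $\cF_k$-measurable positive integers $w_k^*$ such that
\begin{equation}\label{att}
\E\sum_k(w_k^*-1)\le1\qquad\text{and}\qquad\E\sum_kI_{\ell,k}\Big(\theta_{\ell,k}^2+\frac1{w_k^*}\Big)\le v\quad\text{for all }\ell\in\cL.
\end{equation}
Thus $w^*$ is a branching rule that uses on average at most one branch per trunk. It may depend on the law of the chain in any way. The next lemma shows that \textsc{Compare} competes with all such rules. Its proof uses the usual potential for exponential weights \citep[see][]{AHK}.

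\begin{lem}\label{COMP}
With probability at least $1-3e^{-u}$, the call $\textsc{Compare}(\cL,n,\zeta,u)$ has both of the following properties.
\begin{enumerate}
\item[(a)] If it accepts, then $|\hat\theta_\ell-\theta_\ell|\le\zeta$ for all $\ell\in\cL$.
\item[(b)] It accepts if $n\zeta^2\ge64H\max\{v,\zeta\}$ for some attainable variance $v$.
\end{enumerate}
\end{lem}

\begin{proof}
If $n\zeta<8H$, both assertions are void. So let $n\zeta\ge8H$, which by \eqref{Hmu} means $n\mu\ge H$. We analyse the run in which all $n$ trunks are processed regardless of the number of branches. The actual call coincides with this run until it stops.

Let $\cG_m$ be generated by the first $m$ trunks and their branches, and write $\E_m=\E[\,\cdot\mid\cG_{m-1}]$. Condition on $\cG_{m-1}$ and on the $m$th trunk up to date $k$. Then $I_{\ell,k}$ and $w_k$ are determined. The variables $g_\ell(X^{k,i})$, $i\le w_k$, are conditionally independent, lie in $[-1,1]$ and have mean $\theta_{\ell,k}$. Since at most one $I_{\ell,k}$ is nonzero, we have $|Y_{m,\ell}|\le1$ and
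\begin{equation}\label{mom}
\E_mY_{m,\ell}=\E\sum_kI_{\ell,k}\theta_{\ell,k}=\theta_\ell,\qquad
\E_mY_{m,\ell}^2\le\E_m\sum_kI_{\ell,k}\Big(\theta_{\ell,k}^2+\frac1{w_k}\Big).
\end{equation}

(a) Let $\lambda=\frac14\sqrt{H/(n\mu)}\le\frac14$. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, for either sign we have
\[
\E_m\exp\big(\pm\lambda(Y_{m,\ell}-\theta_\ell)-\lambda^2Y_{m,\ell}^2\big)\le e^{\mp\lambda\theta_\ell}(1\pm\lambda\theta_\ell)\le1.
\]
Multiply over $m$ and apply Markov's inequality. Outside an event of probability $2|\cL|e^{-H}=2e^{-u}$,
\[
\lambda\Big|\sum_m(Y_{m,\ell}-\theta_\ell)\Big|\le\lambda^2\sum_mY_{m,\ell}^2+H\qquad\text{for all }\ell\in\cL.
\]
If the call accepts, this gives
\[
|\hat\theta_\ell-\theta_\ell|\le13\lambda\mu+\frac H{n\lambda}\le8\sqrt{\mu H/n}=\zeta.
\]

(b) The hypothesis implies $v\le\mu$. Let $w^*$ be as in \eqref{att}. Let $b_m=\sum_k(w_k-1)$ be the number of branches on the $m$th trunk, and put
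\[
\xi_m=\sum_\ell p_{m,\ell}Y_{m,\ell}^2+\mu b_m.
\]
Comparing $w_k$ with $w=1$ in \eqref{price} gives $\mu b_m\le\sum_kf_k\le1$. So $0\le\xi_m\le2$. Next use \eqref{mom}, and compare $w_k$ with $w_k^*$ evaluated on the $m$th trunk:
\begin{align*}
\E_m\xi_m&\le\E_m\sum_k\Big(\sum_\ell p_{m,\ell}I_{\ell,k}\theta_{\ell,k}^2+\frac{f_k}{w_k}+\mu(w_k-1)\Big)\\
&\le\E_m\sum_k\Big(\sum_\ell p_{m,\ell}I_{\ell,k}\theta_{\ell,k}^2+\frac{f_k}{w_k^*}+\mu(w_k^*-1)\Big)\\
&=\sum_\ell p_{m,\ell}\E\sum_kI_{\ell,k}\Big(\theta_{\ell,k}^2+\frac1{w_k^*}\Big)+\mu\E\sum_k(w_k^*-1)\le2\mu.
\end{align*}
The equality holds because the weights are $\cG_{m-1}$-measurable and the $m$th trunk is independent of $\cG_{m-1}$. By \eqref{ch1} applied to $\xi_m/2$, with probability at least $1-e^{-u}$,
\[
\sum_m\xi_m\le4n\mu+2u\le6n\mu.
\]
On this event $\sum_mb_m\le6n$, so the limit on branches is respected.

Finally, let $\Phi_m=\sum_\ell\exp(\sum_{i\le m}Y_{i,\ell}^2)$. Then $\Phi_0=|\cL|$ and
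\[
\Phi_m/\Phi_{m-1}=\sum_\ell p_{m,\ell}\exp(Y_{m,\ell}^2)\le1+2\xi_m.
\]
On the same event, therefore,
\[
\max_\ell\sum_mY_{m,\ell}^2\le\log\Phi_n\le\log|\cL|+2\sum_m\xi_m\le13n\mu,
\]
and the call accepts.
\end{proof}

It remains to exhibit a good rule $w^*$. Write $\Gamma_k=|G_k(X_k)-Q_k(X_k)|$.

\begin{lem}\label{PAIR}
For every pair $\ell=(S,S')$ of stopping regions,
\[
\E\sum_kI_{\ell,k}\max\{\Gamma_k,|\theta_{\ell,k}|\}\le\Delta(S)+\Delta(S').
\]
\end{lem}

\begin{proof}
Let $\sigma=\tau(S)\wedge\tau(S')$. For $1\le k\le K$ put
\[
a_k=\E[g_S\mid\cF_k],\qquad a_k'=\E[g_{S'}\mid\cF_k],\qquad r_k=2V_k^*(X_k)-a_k-a_k'.
\]
On $\{\sigma=k\}$ neither rule has stopped before $k$, so $a_k,a_k'\le V_k^*(X_k)$. On this event, therefore, $r_k\ge|a_k-a_k'|=|\theta_{\ell,k}|\ge0$. If $I_{\ell,k}=1$, then one of $a_k,a_k'$ equals $G_k(X_k)$ and the other is at most $Q_k(X_k)$. Since $V_k^*=\max\{G_k,Q_k\}$, this gives $r_k\ge\Gamma_k$. The left-hand side in the lemma is thus at most
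\[
\E r_\sigma=2\E V_\sigma^*(X_\sigma)-V(S)-V(S').
\]
By optional stopping, $\E V_\sigma^*(X_\sigma)\le V^*$.
\end{proof}

Part (a) of the last lemma is the familiar consequence of a margin condition; compare \citet[Corollary~6.4]{B}. Part (b) measures the gain from branching.

\begin{lem}\label{DESIGN}
Assume \eqref{MAR}. Let $R>0$ and $s=\min\{1,\kappa R\}$. Let $\cL$ be a set of pairs $(S,S')$ of regions in $\fS$ with $\Delta(S),\Delta(S')\le R$.
\begin{enumerate}
\item[(a)] Every pair in $\cL$ has $d_\tau(S,S')\le3s^{\alpha/(1+\alpha)}$.
\item[(b)] Let $\beta\in(0,1)$ with $\beta\le\alpha$, and let $\delta\in(0,1]$. If every pair in $\cL$ has $d_\tau(S,S')\le\delta$, then $\frac5{1-\beta}\min\{\delta,s^\beta\delta^{1-\beta}\}$ is an attainable variance for $\cL$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\gamma_k=\min\{1,\kappa\Gamma_k\}$ if $X_k\in O_k$, and $\gamma_k=1$ otherwise. If $I_{\ell,k}=1$, then $X_k\in S_k\triangle S_k'\subseteq O_k$. So \eqref{MAR} and Lemma~\ref{PAIR} give
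\begin{equation}\label{gam}
\sum_k\P(\gamma_k<t)\le t^\alpha\quad(0<t\le1),\qquad\E\sum_kI_{\ell,k}\gamma_k\le2\kappa R.
\end{equation}

(a) We may assume that $s<1$, so that $s=\kappa R$. By \eqref{gam},
\[
d_\tau(S,S')=\E\sum_kI_{\ell,k}\le t^\alpha+2s/t.
\]
Take $t=s^{1/(1+\alpha)}$.

(b) If $\delta\le s$, the minimum equals $\delta$, and $w_k^*=1$ satisfies \eqref{att} with $v=2\delta$. So let $s<\delta$, in which case $s=\kappa R$. Put
\[
h=\frac s\delta,\qquad L=\frac{h^{\beta-1}}{1-\beta}\ge1,\qquad w_k^*=\Big\lceil\frac1{L\max\{\gamma_k,h\}}\Big\rceil.
\]
Then $w_k^*=1$ when $\gamma_k=1$, and hence
\[
L(w_k^*-1)\le\frac{\one\{\gamma_k<1\}}{\max\{\gamma_k,h\}}=\one\{\gamma_k<1\}+\int_h^1\one\{\gamma_k<t\}\frac{dt}{t^2}.
\]
By \eqref{gam} and $\beta\le\alpha$,
\[
\E\sum_k(w_k^*-1)\le\frac1L\Big(1+\int_h^1t^{\beta-2}\,dt\Big)\le1.
\]
Finally, $\theta_{\ell,k}^2\le|\theta_{\ell,k}|$ and $1/w_k^*\le L(\gamma_k+h)$. Lemma~\ref{PAIR} and \eqref{gam} now yield
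\[
\E\sum_kI_{\ell,k}\Big(\theta_{\ell,k}^2+\frac1{w_k^*}\Big)\le2R+L(2s+h\delta)\le5Ls=\frac5{1-\beta}\,s^\beta\delta^{1-\beta}.\qedhere
\]
\end{proof}

\end{document}
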